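# Attaining Return Distributions with Rare Switches Among Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing a functional of the return distribution generally requires a policy that responds to the rewards collected so far, known as the *stock*. We determine how often this response is needed. Take any history-dependent policy in a finite Markov decision process with $m$-dimensional rewards of norm at most one. We construct an agent that runs ordinary deterministic stationary policies, and that reads its stock and switches policy only once every $d$ steps on average. At every time, its cumulative reward is within expected distance $50md$ of that of the given policy. The error does not grow with the horizon, the discount or the number of states, and the order $md$ is optimal. Hence $\Theta(m/\varepsilon)$ switches are necessary and sufficient to attain every return distribution to relative accuracy $\varepsilon$. A horizon-free bound also holds when the stock is read on a fixed schedule and arrives $d$ steps late. The results apply to all Wasserstein-Lipschitz objectives and constraints, including those that distributional dynamic programming cannot optimize directly.

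**Keywords:** distributional reinforcement learning, risk-sensitive reinforcement learning, stock augmentation, temporal abstraction, delayed rewards

## 1. Introduction

Reinforcement learning (RL) rests on a structural fact about discounted Markov decision processes (MDPs). The expected return of any policy, even a vector-valued one, can be matched by drawing one deterministic stationary policy at the start and following it forever (Altman, 1999).

This fails for the *distribution* of the return. Conditional value-at-risk (CVaR), target returns and homeostatic regulation all call for behavior that depends on past rewards (Bäuerle and Ott, 2011; Marthe et al., 2023). Ávila Pires et al. (2025) treat these problems together by adding the stock to the state and applying distributional dynamic programming (DP). Their agents need the current stock at every step, and must learn behavior over the whole augmented state space.

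How far is return distribution optimization, then, from standard RL? Must the stock enter every action, or is it enough to choose among ordinary policies from time to time?

Error accumulation suggests that occasional choices are not enough. An agent that ignores its stock for $d$ steps can make an error of order $d$, and it does so $T/d$ times over a horizon $T$. Adding these errors gives the vacuous bound $O(T)$. Even independent, unbiased errors add up to $\sqrt{dT}$. Correcting them later looks difficult, because the MDP need not mix or communicate, and a missed opportunity may never come back.

We show that the errors need not accumulate at all. In every finite MDP, the total cost of all these lapses is of the same order as the cost of one lapse per reward coordinate.

### 1.1 Paper Summary and Contributions

1. We show that every policy can be tracked forever, with error $O(md)$, by switching among deterministic stationary policies at rate $1/d$ (Theorem 1). In MDPs with horizon $T$, a library of $(5T/d)^m$ randomized stationary policies suffices (Theorem 2).
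2. We prove a horizon-free bound when the agent uses Markov policies, decides on a fixed schedule, and only ever sees stock that is at least $d$ steps old (Theorem 3). For scalar rewards the error is $O(d)$.
3. We prove that error $\Omega(md)$ is unavoidable, even for an agent that sees everything and times its own switches (Theorem 4).
4. We apply these results to Lipschitz objectives, constraints, CVaR and homeostatic regulation. We also derive a value iteration whose model consists only of stock-free return distributions.

### 1.2 Paper Outline

Section 2 gives notation, and Section 3 defines switching agents. Section 4 states the main results, outlines the analysis and discusses previous work. Section 5 presents applications, and Section 6 concludes. Appendices A to E contain the proofs, and Appendix F summarizes the guarantees.

## 2. Preliminaries

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, an initial state $s_0$, and a kernel $P(r,s'\mid s,a)$. Rewards lie in a finite subset of $\{r\in\mathbb R^m:\|r\|_1\le1\}$. Action $A_t$ at $S_t$ produces $(R_{t+1},S_{t+1})$. The MDP *has horizon $T$* if every trajectory is in an absorbing, zero-reward state after $T$ steps. All constants hidden in $O(\cdot)$ are absolute.

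A *policy* may be randomized and may depend on the whole history. A *Markov* policy depends only on $(t,S_t)$, and a *stationary* policy only on $S_t$. Neither sees past rewards. We write $\Sigma\doteq\mathcal A^{\mathcal S}$ for the deterministic stationary policies.

The *stock* is $C_t\doteq R_1+\dots+R_t$. This is the undiscounted case of the stock of Ávila Pires et al. (2025), and it will serve for all discounts at once. Given summable weights $1\ge\gamma_0\ge\gamma_1\ge\dots\ge0$, the *return* is
$$
G\doteq\sum_{t\ge0}\gamma_tR_{t+1}=\sum_{t\ge0}(\gamma_t-\gamma_{t+1})\,C_{t+1}. \tag{1}
$$
This covers the discounted case ($\gamma_t=\gamma^t$) and the finite-horizon case ($\gamma_t=\mathbb I(t<T)$). A superscript $\pi$ marks quantities generated by a policy $\pi$. We write $\mathrm w$ for the $1$-Wasserstein distance with respect to $\|\cdot\|_1$, and $\|X\|_{L^k}\doteq(\mathbb E\|X\|_1^k)^{1/k}$.

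We use two classic facts.

**Fact 1 (Derman and Strauch, 1966).** *The Markov policy that plays $a$ at $(t,u)$ with probability $\mathbb P^\pi(A_t=a\mid S_t=u)$ gives $(S_t,A_t)$ the same law as $\pi$, for every $t$.*

We call this policy the *Markov projection* of $\pi$. It plays uniformly where the conditional probability is undefined.

For $x:\mathcal S\times\mathcal A\to[0,\infty)$, let $x(u)\doteq\sum_ax(u,a)$ and $(xP)(u')\doteq\sum_{u,a,r}x(u,a)P(r,u'\mid u,a)$. For $q\in(0,1)$, call $x$ *$q$-excessive* if $x(u)\ge q\,(xP)(u)$ for all $u$.

**Fact 2 (Altman, 1999, Chapter 3).** *Every $q$-excessive $x$ is a sum $\sum_{\sigma\in\Sigma}x_\sigma$ of $q$-excessive functions such that $x_\sigma(u,a)=0$ unless $a=\sigma(u)$.*

Indeed, $x$ is a $q$-discounted occupancy measure with initial measure $x-q\,xP$. Such occupancy measures form the convex hull of those of deterministic stationary policies. We always take the decomposition of least Euclidean norm, which is a measurable function of $x$.

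## 3. Switching Agents

### 3.1 Problem Formulation

A switching agent has two levels. The lower level runs a policy that does not see the stock. The upper level, which we call the *selector*, wakes occasionally and replaces that policy. The selector has private randomness and remembers its own observations, but it observes nothing while asleep.

**Definition 1 (Random-clock agent).** Let $d\ge1$. The selector wakes at time $0$, and independently with probability $1/d$ at each later time. On waking it observes $(t,S_t,C_t)$ and picks a policy in $\Sigma$, which is followed until the next waking.

**Definition 2 (Delayed agent).** Let $d\in\mathbb N$. The selector wakes at times $0,d,2d,\dots$. At time $jd$ it observes $S_{jd}$ and, if $j\ge1$, the old stock $C_{(j-1)d}$. It picks a deterministic Markov policy for the next $d$ steps.

Given a *reference policy* $\pi$, we want a switching agent whose trajectory can be coupled with a trajectory of $\pi$ so that $C_t$ stays close to $C_t^\pi$. By Equation 1 and Minkowski's inequality, any such coupling satisfies
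$$
\|G-G^\pi\|_{L^k}\le\sup_t\|C_t-C^\pi_t\|_{L^k} \tag{2}
$$
for every choice of weights.

### 3.2 Example: Cancelling a Disturbance

Suppose time is divided into phases of $2\ell$ steps. In the first half of a phase, the environment pays a random sign $\ell$ times and then forgets the sign. In the second half, the agent chooses $\ell$ rewards in $\{-1,1\}$.

A policy that sees the stock can return it to zero after every phase. The Markov projection of this policy cannot, and its stock performs a random walk. A switching agent can do better by cancelling old disturbances late.

That remedy relies on the same corrective actions being offered again and again. The results below need no such assumption.

## 4. Tracking a Policy with Rare Switches

### 4.1 Random Clocks

**Theorem 1 (Tracking with Stationary Policies).** *For every MDP, every policy $\pi$ and every $d\ge1$, there are a random-clock agent and a coupling such that, for all $k\ge1$,*
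$$
\sup_{t\ge0}\|C_t-C_t^\pi\|_{L^k}\le50\,k\,m\,d .
$$
*In particular, the agent's return distribution is within $50md$ of that of $\pi$ in $\mathrm w$, simultaneously for all discounts and horizons.*

*Number of switches.* Returns over horizon $T$ have norm up to $T$. Theorem 1 gives error $\varepsilon T$ with $O(m/\varepsilon)$ expected switches, however large $T$ is. A bound of order $\sqrt{dT}$ would need $1/\varepsilon^2$ switches already for scalar rewards.

*Comparison to the classic case.* One draw from $\Sigma$ matches the mean of the return. Theorem 1 says that $O(m/\varepsilon)$ draws, each informed by the stock, match its whole distribution.

Few distinct policies are needed if they may randomize.

**Theorem 2 (Small Libraries).** *Suppose the MDP has horizon $T$, and let $1\le d\le T$. For every $\pi$ there is a set of at most $(5T/d)^m$ randomized stationary policies with the following property. A random-clock agent that picks from this set, in place of $\Sigma$, can bring the law of $C_T$ within $O(md)$ of that of $C^\pi_T$ in $\mathrm w$.*

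For scalar rewards, $O(1/\varepsilon)$ stationary policies and $O(1/\varepsilon)$ switches therefore suffice together.

### 4.2 Fixed Clocks and Delayed Stock

A random clock sometimes lets the selector react at once, and the proof of Theorem 1 uses this. A delayed agent can never react to a recent reward. Its errors still need not accumulate.

**Theorem 3 (Tracking with Delayed Stock).** *For every MDP, every policy $\pi$ and every $d\in\mathbb N$, there are a delayed agent and a coupling such that $S_{jd}=S^\pi_{jd}$ for all $j$, and*
$$
\sup_{t\ge0}\mathbb E\|C_t-C^\pi_t\|_1=O(m^2d).
$$

In particular, suppose scalar rewards are reported only as $d$-step totals, each of them $d$ steps late. Then an $L$-Lipschitz objective loses $O(Ld)$ over the agent's entire lifetime.

### 4.3 Lower Bounds

The lower bound applies to a much stronger kind of agent. An *omniscient* agent runs a deterministic Markov policy, while its selector sees the whole history and may replace the policy at any time.

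**Theorem 4 (Lower Bounds).**

1. *Let $m,\ell\in\mathbb N$, let $N\ge2m$ be even, and put $T=2\ell N$ and $d=32\ell$. There is an MDP with horizon $T$ in which some policy has $C_T=0$ almost surely, while every omniscient agent with at most $T/d$ expected switches has $\mathbb E\|C_T\|_1\ge md/512$.*
2. *Let $M,\ell\in\mathbb N$ and $T=4M\ell$. There is an MDP with scalar rewards and horizon $T$ in which some policy has $C_T=0$ almost surely, while every agent that switches among $M$ fixed randomized Markov policies has $\mathbb E|C_T|\ge T/(8M)$.*

Thus Theorem 1 is optimal in both $m$ and $d$, up to a constant. For small $\varepsilon$ and long horizons, the worst-case number of switches needed is $\Theta(m/\varepsilon)$. For scalar rewards, Theorems 2 and 3 are also optimal up to constants.

### 4.4 Analysis Overview

The selector simulates a trajectory of $\pi$. It keeps a *buffer* $\xi$, which is the real stock minus the simulated stock, plus an initial random offset. Both constructions maintain an exact invariant:

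> At every checkpoint, the buffer has the same density $\varphi$ and is independent of the simulated history.

Maintaining the invariant reduces to a statement about one block of time. Let $X$ be the reward collected in the block and $S'$ the final state. Under the reference policy, $\xi$ is independent of $(S',X)$. We need the agent to produce exactly the same law of $(S',\xi+X)$.

The agent lacks the feedback that $\pi$ has, but it knows $\xi$ in advance and can correlate its choices with it. We show that this knowledge fully replaces the feedback once $\xi$ is wide enough. The buffer is then returned intact and can be reused indefinitely.

For Theorem 1, the buffer is a sum of two Laplace vectors. Smoothing the occupancy measure of $\pi$ by the first makes each of its fixed-stock slices excessive. Fact 2 splits these slices into stationary policies. Smoothing by the second lets the true stock move while such a policy is held fixed. The remaining imbalance of probability flow is small enough for the wakings to absorb.

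For Theorem 3, no imbalance is allowed inside a block. We write the moment generating function of $\pi$ as a combination of those of Markov policies, with coefficients that are power series close to nonnegative constants. For a suitable band-limited $\varphi$, these series become probabilities that depend on $\xi$. The delay is handled by dividing one power series by another.

### 4.5 Previous Results

Stock augmentation was developed for CVaR by Bäuerle and Ott (2011), and for a broad class of functionals and vector rewards by Ávila Pires et al. (2025). Lazzati and Metelli (2025) show that time, state and cumulative reward suffice to reproduce any finite-horizon return distribution. They also show that rounding rewards to a grid of spacing $\theta$ costs at most $T\theta$. Peng et al. (2025) use a similar accumulation bound for vector rewards. All these policies consult the stock at every step.

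Facts 1 and 2, and refinements such as that of Feinberg and Rothblum (2012), concern expected occupancies and do not control return distributions. Rohwedder and Zenklusen (2026) study policies that condition on few past states, and obtain multiplicative guarantees for submodular objectives. We know of no earlier horizon-free guarantee for attaining general return distributions with infrequent or delayed access to the stock.

Several ingredients have precedents. Random-clock agents use options (Sutton et al., 1999) with geometric durations, as in Thakoor et al. (2022). Wang and Jiang (2023) freeze slow state variables to speed up DP. Kalai and Vempala (2005) use Laplace noise to make decisions change rarely, in a setting where decisions do not affect the inputs. Independent noise also acts as a catalyst in the theory of stochastic dominance (Pomatto et al., 2020).

## 5. Applications

### 5.1 Lipschitz Objectives and Constraints

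Let $K_0,K_1,\dots$ be functionals of the return distribution, each $L$-Lipschitz in $\mathrm w$. Consider maximizing $K_0$ subject to $K_i\ge0$ for $i\ge1$. Apply Theorem 1 to any feasible policy. The resulting agent loses at most $50Lmd$ in the objective and in each constraint, whatever the number of constraints.

This needs neither indifference to mixtures nor indifference to $\gamma$, the conditions that Ávila Pires et al. (2025) identify for distributional DP. For example, it covers minimizing the Wasserstein distance to a target distribution.

### 5.2 Conditional Value-at-Risk

Let $m=1$. The $\tau$-CVaR averages the quantile function over an interval of length $\tau$. The quantile coupling minimizes $L^k$ distance, so by Hölder's inequality the CVaRs of $G$ and $G^\pi$ differ by at most $\tau^{-1/k}\|G-G^\pi\|_{L^k}$. Taking $k=\log(e/\tau)$ bounds the loss by $50e\,d\log(e/\tau)$. The same bound holds for the optimistic CVaR, which averages the upper tail.

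### 5.3 Homeostatic Regulation

Theorem 1 controls the stock at all times. The agent's expected drive $\mathbb E\|c_0+C_t\|_1$ therefore exceeds that of the reference policy by at most $50md$, for every $t$ and $c_0$. This includes regulation over an infinite, undiscounted lifetime.

### 5.4 Value Iteration over Stationary Policies

Let $\gamma_t=\gamma^t$ with $\gamma<1$, let $f:\mathbb R^m\to\mathbb R$ be $L$-Lipschitz, and let $D\ge1$ be an independent geometric variable with mean $d$. Define
$$
(\mathcal BV)(t,s,g)\doteq\max_{\sigma\in\Sigma}\ \mathbb E^\sigma\Big[V\Big(t+D,\ S_D,\ g+\gamma^t\sum_{i<D}\gamma^iR_{i+1}\Big)\ \Big|\ S_0=s\Big].
$$
Here $g$ is the initial stock $c_0$ plus the discounted reward collected so far. We equip the functions $V$ satisfying $\sup\gamma^{-t}|V(t,s,g)-f(g)|<\infty$ with the distance $\sup\gamma^{-t}|V-V'|$.

**Proposition 5.** *The operator $\mathcal B$ is a contraction with modulus $\gamma/(\gamma+d(1-\gamma))$. A selector that reads $(t,s,g)$ on waking, and is greedy for the fixed point, achieves*
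$$
\mathbb Ef(c_0+G)\ge\sup_\pi\mathbb Ef(c_0+G^\pi)-50Lmd .
$$

The only model that $\mathcal B$ uses is the joint law of duration, final state and discounted reward under each stationary policy. This law does not involve the stock. The loss also carries no factor $1/(1-\gamma)$, in contrast to the usual bounds for approximate DP.

## 6. Conclusion

The policies of standard RL are enough to build every achievable return distribution, to any accuracy. The stock is needed only to choose among them, and doing so every $d$ steps costs $\Theta(md)$ in the worst case, at any horizon. This supports agent designs in which a slow, stock-aware component directs stock-free policies, in the spirit of generalized policy improvement (Barreto et al., 2020).

### 6.1 Open Theoretical Questions

*What is the right dependence on $m$ for delayed agents?* Our bounds leave a gap between $md$ and $m^2d$.

*Can the policies be found efficiently without solving the augmented problem?* Our constructions start from a reference policy, and we do not claim that the maximization in $\mathcal B$ is tractable.

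*Do the results extend to unbounded rewards?* The proofs use a uniform bound on the rewards, and they assume that the stock does not affect the dynamics.

## Appendix A. Analysis of Random Clocks

Put $\delta\doteq1/d$ and $p\doteq\beta\doteq\delta/5$. We treat time as an extra reward coordinate, writing $\tilde r\doteq(r,1)$ and $\tilde C_t\doteq(C_t,t)$. On $\mathbb R^{m+1}$, define the densities
$$
\chi(z)\doteq(\beta/2)^{m+1}e^{-\beta\|z\|_1},\qquad\varphi\doteq\chi*\chi .
$$
Let $\kappa\doteq e^{-2\beta}$ and $q\doteq(1-p)\kappa$. Since $\|\tilde r\|_1\le2$,
$$
\kappa\,\chi(z)\le\chi(z-\tilde r)\le\kappa^{-1}\chi(z),\qquad \kappa q\ge1-p-4\beta=1-\delta. \tag{3}
$$

A kernel $Q(\sigma\mid u,y)$ defines the following *block procedure*. It starts at a state $s$ with a buffer $\xi\sim\varphi$, and draws a policy from $Q(\cdot\mid s,\xi)$. At each later waking time $t$, it stops with probability $p/\delta$. Otherwise it draws a new policy from $Q(\cdot\mid S_t,\xi+\tilde C_t)$. Let $T$ be the stopping time.

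**Lemma 6 (One Block).** *Fix $s$ and a policy $\pi$ started at $s$. Let $U\ge1$ be geometric with parameter $p$ and let $\xi'\sim\varphi$, with $U$, $\xi'$ and the trajectory of $\pi$ independent. There is a kernel $Q$ for which $(S_T,\xi+\tilde C_T)$ has the same law as $(S^\pi_U,\xi'+\tilde C^\pi_U)$.*

**Proof.** *Step 1: Slices of the smoothed occupancy are excessive.* For $z\in\mathbb R^{m+1}$, let
$$
x_z(u,a)\doteq\sum_{t\ge0}(1-p)^t\,\mathbb E^\pi\big[\mathbb I(S_t=u,A_t=a)\,\chi(z-\tilde C_t)\big].
$$
Drop the term $t=0$ and use $\chi(z-\tilde C_{t+1})\ge\kappa\chi(z-\tilde C_t)$. This gives
$$
x_z(u)\ge\kappa\sum_{t\ge0}(1-p)^{t+1}\mathbb E^\pi\big[\mathbb I(S_{t+1}=u)\,\chi(z-\tilde C_t)\big]=q\,(x_zP)(u).
$$
So Fact 2 gives a decomposition $x_z=\sum_\sigma x_{z,\sigma}$.

*Step 2: Each policy has a nonnegative inflow.* Define
$$
F_\sigma(u,y)\doteq\int x_{z,\sigma}(u)\,\chi(y-z)\,dz,\qquad
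(P_\sigma F)(u',y)\doteq\sum_{u,r}F(u,y-\tilde r)\,P(r,u'\mid u,\sigma(u)).
$$
By Equation 3, and because $x_{z,\sigma}$ is $q$-excessive,
$$
(P_\sigma F_\sigma)(u,y)\le\kappa^{-1}\int(x_{z,\sigma}P)(u)\,\chi(y-z)\,dz\le(\kappa q)^{-1}F_\sigma(u,y).
$$
Hence $N_\sigma\doteq F_\sigma-(1-\delta)P_\sigma F_\sigma$ is nonnegative.

*Step 3: The wakings supply exactly these inflows.* Summing over the policies that play $a$ at $u$,
$$
\sum_{\sigma:\,\sigma(u)=a}F_\sigma(u,y)=\sum_{t\ge0}(1-p)^t\,\mathbb E^\pi\big[\mathbb I(S_t=u,A_t=a)\,\varphi(y-\tilde C_t)\big].
$$
Therefore
$$
B(u,y)\doteq\sum_\sigma(P_\sigma F_\sigma)(u,y)=\sum_{t\ge0}(1-p)^t\,\mathbb E^\pi\big[\mathbb I(S_{t+1}=u)\,\varphi(y-\tilde C_{t+1})\big].
$$
In particular, $pB$ is the density of $(S^\pi_U,\xi'+\tilde C^\pi_U)$.

Let $I(u,y)\doteq\mathbb I(u=s)\varphi(y)$. Then $\sum_\sigma F_\sigma=I+(1-p)B$, so $\sum_\sigma N_\sigma=I+(\delta-p)B$. Define $Q(\sigma\mid\cdot)\doteq N_\sigma/\sum_{\sigma'}N_{\sigma'}$, with an arbitrary fixed choice where the denominator vanishes. Then
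$$
F_\sigma=(1-\delta)P_\sigma F_\sigma+Q(\sigma\mid\cdot)\Big(I+(\delta-p)\sum_{\sigma'}P_{\sigma'}F_{\sigma'}\Big). \tag{4}
$$

*Step 4: The procedure realizes this flow.* Run the block procedure with $Q$. Let $F'_\sigma$ be the sum over $t$ of the densities of $(S_t,\xi+\tilde C_t)$ on the event that $t<T$ and $\sigma$ is in force at time $t$. After each transition, the procedure keeps its policy with probability $1-\delta$, redraws with probability $\delta-p$, and stops with probability $p$. So $F'$ also solves Equation 4.

Both $F$ and $F'$ have total mass $1/p$. The linear part of Equation 4 has norm at most $1-p$ on $L^1(\Sigma\times\mathcal S\times\mathbb R^{m+1})$, so $F'=F$ almost everywhere. The density of $(S_T,\xi+\tilde C_T)$ is therefore $p\sum_\sigma P_\sigma F_\sigma=pB$. ∎

**Proof of Theorem 1.** Mark each time $t\ge1$ of the reference trajectory independently with probability $p$. Let $U_0\doteq0$, and let $U_1<U_2<\dots$ be the marked times.

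The selector will define waking times $0=T_0<T_1<\dots$ and increasing marked histories $h_0,h_1,\dots$. We write $\tilde C(h)$ for the extended stock accumulated along a history or block $h$. The selector draws $\xi_0\sim\varphi$ and maintains the following invariant.

- The history $h_j$ has the law of the marked history of $\pi$ up to $U_j$, and it ends in $S_{T_j}$.
- The buffer $\xi_j\doteq\xi_0+\tilde C_{T_j}-\tilde C(h_j)$ has density $\varphi$ and is independent of $h_j$.

This holds for $j=0$. At time $T_j$, the selector runs the procedure of Lemma 6 for the continuation of $\pi$ after $h_j$, with buffer $\xi_j$. The procedure stops at a waking time $T_{j+1}$, where the selector knows
$$
(S_{T_{j+1}},Y),\qquad Y\doteq\xi_j+\tilde C_{T_{j+1}}-\tilde C_{T_j}.
$$
Given $h_j$, Lemma 6 says that this pair is distributed as (last state of $b$, $\xi'+\tilde C(b)$). Here $b$ is the next block of the reference trajectory and $\xi'\sim\varphi$ is independent of it.

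The selector draws $b$ from its conditional law given $h_j$ and this pair, and sets $h_{j+1}\doteq h_jb$. Then $\xi_{j+1}=Y-\tilde C(b)$, and given $h_j$ the pair $(b,\xi_{j+1})$ has the law of $(b,\xi')$. This restores the invariant. The union of the $h_j$ is a marked trajectory of $\pi$, and it defines the coupling.

Now fix $t$, and let $J\doteq\min\{j:U_j\ge t\}$. The event $\{J=j\}$ is determined by $h_j$, so $\xi_J\sim\varphi$. Since rewards have norm at most one,
$$
\begin{aligned}
\|C_t-C^\pi_t\|_1&\le|t-T_J|+\|C_{T_J}-C^\pi_{U_J}\|_1+(U_J-t)\\
&\le2(U_J-t)+\|\xi_J-\xi_0\|_1 .
\end{aligned}
$$
An exponential variable with mean $5d$ has $L^k$ norm at most $5kd$. The variable $U_J-t$ is stochastically dominated by such a variable. Each of $\|\xi_J\|_1$ and $\|\xi_0\|_1$ is dominated by a sum of $2(m+1)$ of them. The $L^k$ norm of the right-hand side is thus at most $(2+4(m+1))\cdot5kd\le50kmd$. The claim about returns follows from Equation 2. ∎

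## Appendix B. Analysis of Delayed Agents

### B.1 A Band-Limited Buffer

**Lemma 7.** *For every $\beta>0$ there is a positive density $\varphi(y)=\prod_{i=1}^m\varphi_1(y_i)$ such that:*

1. *$\hat\varphi(\omega)\doteq\int e^{i\omega\cdot y}\varphi(y)\,dy$ vanishes outside $[-\beta,\beta]^m$;*
2. *$|\partial^\alpha\varphi|\le\beta^{|\alpha|}\varphi$ for every multi-index $\alpha$;*
3. *$\varphi_1(x)=O\big(\beta(1+\beta|x|)^{-4}\big)$, and hence $\int\|y\|_1\varphi(y)\,dy=O(m/\beta)$.*

**Proof.** Let $\operatorname{sinc}x\doteq\frac12\int_{-1}^1e^{iux}du$ and $\varphi_0(x)\doteq\operatorname{sinc}^4x+\operatorname{sinc}^4(x+\pi/2)$. The Fourier transform of $\varphi_0$ is supported in $[-4,4]$. Since $\sin^4+\cos^4\ge\frac12$, we have $\varphi_0(x)\ge\frac12(|x|+2)^{-4}$.

Differentiating under the integral and integrating by parts gives, for all $n\ge0$,
$$
|\operatorname{sinc}^{(n)}x|\le\min\{1,2/|x|\}\le4/(|x|+2).
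$$
By the Leibniz rule, $|\varphi_0^{(n)}(x)|=O(4^n(|x|+2)^{-4})$. So there is an absolute constant $\Lambda\ge4$ with $|\varphi_0^{(n)}|\le\Lambda^n\varphi_0$ for all $n\ge0$. Take $\varphi_1(x)$ proportional to $\varphi_0(\beta x/\Lambda)$. ∎

In the rest of this appendix, $\beta\doteq1/(200md)$ and $\varphi$ is given by Lemma 7. Let $\mathcal W$ be the Banach algebra of real power series $g(\lambda)=\sum_\alpha g_\alpha\lambda^\alpha$ in $m$ variables with
$$
\|g\|\doteq\sum_\alpha|g_\alpha|\beta^{|\alpha|}<\infty .
$$
Identities in $\lambda$ are meant on the complex polydisc $\max_i|\lambda_i|\le\beta$.

Call $g$ *$\theta$-positive* if $\|g-w\|\le\theta w$ for some constant $w\ge0$. The following rules are immediate.

- Sums of $\theta$-positive series are $\theta$-positive.
- The product of a $\theta$-positive and a $\theta'$-positive series is $((1+\theta)(1+\theta')-1)$-positive.
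- For $\theta<1$, a nonzero $\theta$-positive series has a $\frac{\theta}{1-\theta}$-positive inverse.

For $g\in\mathcal W$, put $\varphi_g\doteq\sum_\alpha g_\alpha(-\partial)^\alpha\varphi$. By Lemma 7, $|\varphi_g|\le\|g\|\varphi$. Therefore
$$
\varphi_g\ge0\ \text{ if $g$ is $1$-positive},\qquad\widehat{\varphi_g}(\omega)=g(i\omega)\,\hat\varphi(\omega), \tag{5}
$$
where the last product is zero outside $[-\beta,\beta]^m$.

### B.2 Decomposing a Block into Markov Policies

Fix a starting state. Let $\mathcal P$ be the finite set of deterministic history-dependent policies for $d$ steps, and let $\mathcal M\subseteq\mathcal P$ be the Markov ones. By drawing all randomness in advance, we regard randomized policies as elements of $\Delta(\mathcal P)$, and randomized Markov policies as elements of $\Delta(\mathcal M)$.

For $\mu\in\Delta(\mathcal P)$, define
$$
Z_\mu(\lambda)\doteq\mathbb E^\mu\big[e^{\lambda\cdot C_d}\,\mathbf e_{S_d}\big]\in\mathbb C^{\mathcal S},
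$$
where $\mathbf e_u$ is the coordinate vector of $u$. Extend $Z$ linearly to signed vectors on $\mathcal P$.

**Lemma 8 (Analytic Decomposition).** *For every $\pi\in\Delta(\mathcal P)$ there are $\frac1{10}$-positive series $(g_\sigma)_{\sigma\in\mathcal M}$ with $\sum_\sigma g_\sigma=1$ and $Z_\pi=\sum_\sigma g_\sigma Z_\sigma$.*

**Proof.** Let $x^\mu\doteq(\mathbb P^\mu(S_t=u,A_t=a))_{t<d,u,a}$ be the occupancy of $\mu$, which is linear in $\mu$. Let $\sigma_x\in\Delta(\mathcal M)$ be the Markov projection determined by an occupancy $x$. Define
$$
\mathcal T(x)\doteq\big\{\tfrac12(\mu-\mu'):\ \mu,\mu'\in\Delta(\mathcal P),\ \tfrac12(x^\mu+x^{\mu'})=x\big\},
$$
and define $\mathcal T_{\mathrm M}(x)$ in the same way with $\Delta(\mathcal M)$.

A *$\theta$-combination over* one of these sets is a countable sum $\sum_ig_iZ_{\nu_i}$, with each $\nu_i$ in the set and $\sum_i\|g_i\|\le\theta$. Put $\eta\doteq2m\beta d\,e^{m\beta d}<1/80$.

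*Step 1: If $x^\mu=x$, then $Z_\mu-Z_{\sigma_x}$ is an $\eta$-combination over $\mathcal T(x)$.* Let $H_t$ be the history at time $t$. Let $W_t$ be the expectation of $e^{\lambda\cdot(C_d-C_t)}\mathbf e_{S_d}$ given $H_t$ under $\mu$. Let $V_t$ be its expectation when $\sigma_x$ is followed from $S_t$. We have
$$
e^{\lambda\cdot C_d}=1+\sum_{t=1}^d(e^{\lambda\cdot R_t}-1)\,e^{\lambda\cdot(C_d-C_t)} .
$$
By Fact 1, $(R_t,S_t)$ has the same law under $\mu$ and $\sigma_x$. With $D_t\doteq e^{\lambda\cdot C_t}(W_t-V_t)$, it follows that
$$
Z_\mu-Z_{\sigma_x}=\sum_{t=1}^d\mathbb E^\mu\big[(e^{\lambda\cdot R_t}-1)(W_t-V_t)\big]
=\sum_{t=1}^d\mathbb E^\mu\big[(e^{-\lambda\cdot C_{t-1}}-e^{-\lambda\cdot C_t})D_t\big]. \tag{6}
$$

Let $\psi$ be any function of $H_t$ with values in $[-1,1]$. Let $\mu_\pm$ follow $\mu$ until time $t$, then continue with $\mu$ with probability $(1\pm\psi)/2$, and with $\sigma_x$ otherwise. Then
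$$
Z_{\mu_+}-Z_{\mu_-}=\mathbb E^\mu[\psi D_t].
$$
The average of $\mu_+$ and $\mu_-$ moves to $\sigma_x$ on a fair coin, so it has occupancy $x$. Thus $\mathbb E^\mu[\psi D_t]=2Z_\nu$ for some $\nu\in\mathcal T(x)$.

Expand the difference of exponentials in Equation 6. For $\alpha\ne0$, the coefficient of $(-\lambda)^\alpha/\alpha!$ is $C_{t-1}^\alpha-C_t^\alpha$. This is a function of $H_t$ bounded in absolute value by $|\alpha|d^{|\alpha|-1}$. Normalizing it to obtain $\psi$, we get a combination whose coefficients have total norm at most
$$
d\sum_{\alpha\ne0}\frac{2|\alpha|\,d^{|\alpha|-1}\beta^{|\alpha|}}{\alpha!}=2\sum_{n\ge1}\frac{n\,(m\beta d)^n}{n!}=\eta .
$$

*Step 2: A $\theta$-combination over $\mathcal T(x)$ is a $2\theta$-combination over $\mathcal T_{\mathrm M}(x)$.* Let $\nu=\frac12(\mu-\mu')\in\mathcal T(x)$, where $\mu$ and $\mu'$ have occupancies $y$ and $y'$. Then
$$
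Z_\nu=Z_{(\sigma_y-\sigma_{y'})/2}+\tfrac12(Z_\mu-Z_{\sigma_y})-\tfrac12(Z_{\mu'}-Z_{\sigma_{y'}}),
$$
and $\frac12(\sigma_y-\sigma_{y'})\in\mathcal T_{\mathrm M}(x)$.

Averaging both members of a pair with $\mu'$ shows that $\frac12\mathcal T(y)\subseteq\mathcal T(x)$. Likewise $\frac12\mathcal T(y')\subseteq\mathcal T(x)$. By Step 1, the last two terms therefore form a $2\eta$-combination over $\mathcal T(x)$.

So a $\theta$-combination over $\mathcal T(x)$ equals a $\theta$-combination over $\mathcal T_{\mathrm M}(x)$ plus a $2\eta\theta$-combination over $\mathcal T(x)$. Iterate this. The remainder tends to zero, because the $Z_\nu$ are uniformly bounded on the polydisc. The total norm is at most $\theta/(1-2\eta)\le2\theta$.

*Step 3: Positivity.* Let $x\doteq x^\pi$ and $\rho_0\doteq\sigma_x$. Suppose $\rho_n\in\Delta(\mathcal M)$ has occupancy $x$. Applying Step 1 to $\pi$ and to $\rho_n$, and then Step 2, gives
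$$
Z_\pi=Z_{\rho_n}+\sum_ig_i\,Z_{(\mu_i-\mu_i')/2},\qquad\sum_i\|g_i\|\le4\eta,
$$
where $\mu_i,\mu'_i\in\Delta(\mathcal M)$ and each $\frac12(\mu_i+\mu'_i)$ has occupancy $x$.

Let $\rho_{n+1}$ be the average of the $\frac12(\mu_i+\mu_i')$ with weights proportional to $\|g_i\|$, or $\rho_0$ if all $g_i$ vanish. It again has occupancy $x$. The series $\epsilon_{n,\sigma}\doteq\frac12\sum_ig_i\,(\mu_i(\sigma)-\mu'_i(\sigma))$ satisfy
$$
Z_\pi=\sum_\sigma(\rho_n(\sigma)+\epsilon_{n,\sigma})Z_\sigma,\qquad\sum_\sigma \epsilon_{n,\sigma}=0,\qquad\|\epsilon_{n,\sigma}\|\le4\eta\,\rho_{n+1}(\sigma).
$$
Finally, define
$$
g_\sigma\doteq\sum_{n\ge0}2^{-n-1}(\rho_n(\sigma)+\epsilon_{n,\sigma}),\qquad w_\sigma\doteq\sum_{n\ge0}2^{-n-1}\rho_n(\sigma).
$$
Both required identities hold, and $\|g_\sigma-w_\sigma\|\le8\eta w_\sigma\le w_\sigma/10$. ∎

### B.3 Proof of Theorem 3

For each history $h$ of length $jd$ with $\mathbb P^\pi(h)>0$, let $(g_{h,\sigma})_\sigma$ be given by Lemma 8 for the continuation of $\pi$ after $h$. Let $\sigma_j\in\mathcal M$ be the policy that the agent follows from time $jd$.

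We construct histories $h_j$ of length $jd$ ending in $S_{jd}$, and buffers $\xi_j=\xi_0+C_{jd}-C(h_j)$, such that
$$
(h_j,\sigma_j,\xi_j)\ \text{ has density }\ \mathbb P^\pi(h)\,\varphi_{g_{h,\sigma}}(\xi). \tag{7}
$$
This is a probability density by Equation 5 and because $\sum_\sigma g_{h,\sigma}=1$.

The triple will depend only on private randomness and on events up to time $jd$. So, given the triple, the next $d$ steps are generated by $\sigma_j$ from $S_{jd}$. The selector picks $\sigma_j$ at time $jd$, but it needs $(h_j,\xi_j)$ only at time $(j+1)d$, when $C_{jd}$ arrives. For $j=0$ it draws the triple directly.

*Choosing the next policy.* At time $(j+1)d$, the selector knows $(h_j,\sigma_j,\xi_j)=(h,\sigma,\xi)$ and the current state $u$. Let $b$ range over the $d$-step continuations of $h$ that have positive probability and end in $u$. Define
$$
z_{h,u}\doteq\sum_b\mathbb P^\pi(b\mid h)\,e^{\lambda\cdot C(b)},\qquad
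v_{h,u,\sigma'}\doteq z_{h,u}^{-1}\sum_b\mathbb P^\pi(b\mid h)\,e^{\lambda\cdot C(b)}\,g_{hb,\sigma'} .
$$
Lemma 8 gives $\sum_\sigma g_{h,\sigma}(Z_\sigma)_u=z_{h,u}$. At $\lambda=0$, this shows that the agent almost surely reaches a state $u$ for which some such $b$ exists.

Each $e^{\lambda\cdot C(b)}$ is $\frac1{10}$-positive, since $\|e^{\lambda\cdot C(b)}-1\|\le e^{\beta d}-1$. Hence $z_{h,u}$ is invertible, and $g_{h,\sigma}v_{h,u,\sigma'}$ is $\theta$-positive with $\theta=1.1^3\cdot\frac{10}9-1<1$. Also $\sum_{\sigma'}v_{h,u,\sigma'}=1$. By Equation 5, the selector can therefore pick $\sigma_{j+1}=\sigma'$ with probability
$$
\varphi_{g_{h,\sigma}v_{h,u,\sigma'}}(\xi)\,\big/\,\varphi_{g_{h,\sigma}}(\xi).
$$
This choice does not use the rewards of the block that has just ended.

*Restoring the invariant.* Let $Y\doteq\xi_j+C_{(j+1)d}-C_{jd}$. With all series evaluated at $\lambda=i\omega$,
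$$
\begin{aligned}
\mathbb E\big[e^{i\omega\cdot Y};\ h_j=h,\ S_{(j+1)d}=u,\ \sigma_{j+1}=\sigma'\big]
&=\mathbb P^\pi(h)\sum_\sigma g_{h,\sigma}\,v_{h,u,\sigma'}\,(Z_\sigma)_u\,\hat\varphi(\omega)\\
&=\mathbb P^\pi(h)\,v_{h,u,\sigma'}\,z_{h,u}\,\hat\varphi(\omega)\\
&=\sum_b\mathbb P^\pi(hb)\,e^{i\omega\cdot C(b)}\,g_{hb,\sigma'}\,\hat\varphi(\omega).
\end{aligned}
$$
Now suppose $(hb,\sigma',\xi')$ is drawn from Equation 7 at index $j+1$. By uniqueness of Fourier transforms, $(h_j,S_{(j+1)d},\sigma_{j+1},Y)$ has the law of $(h,\text{last state of }b,\sigma',\xi'+C(b))$.

When $C_{(j+1)d}$ arrives, the selector computes $Y$ and draws $b$ from its conditional law given these four variables. It sets $h_{j+1}\doteq h_jb$ and $\xi_{j+1}\doteq Y-C(b)$. This gives Equation 7 at index $j+1$.

*The bound.* Summing Equation 7 over $\sigma$ shows that the $h_j$ form a trajectory of $\pi$, and that each $\xi_j$ has density $\varphi$. With $j=\lfloor t/d\rfloor$, Lemma 7 gives
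$$
\mathbb E\|C_t-C^\pi_t\|_1\le2d+\mathbb E\|\xi_j-\xi_0\|_1=O(m/\beta)=O(m^2d).\qquad∎
$$

## Appendix C. Proof of Theorem 2

We follow the proof of Lemma 6 with $p=0$, no time coordinate, and a grid in place of the integral over $z$. We may assume that $s_0$ is not terminal.

Let $\delta\doteq1/d$. Let $\chi$ be the density from Lemma 7 with $\beta=\delta/2$, and put $\varphi\doteq\chi*\chi$ and $\kappa\doteq e^{-\beta}$. Lemma 7(2) gives $\kappa\chi(z)\le\chi(z-r)\le\kappa^{-1}\chi(z)$, and we have $\kappa^2\ge1-\delta$.

The Fourier transform of $z\mapsto\chi(z-c)\chi(y-z)$ is supported in $[-1/d,1/d]^m$. Poisson summation therefore gives
$$
d^m\sum_{z\in d\mathbb Z^m}\chi(z-c)\chi(y-z)=\varphi(y-c),\qquad d^m\sum_{z\in d\mathbb Z^m}\chi(z-c)=1. \tag{8}
$$

For $z\in d\mathbb Z^m$ and nonterminal $u$, define
$$
x_z(u,a)\doteq d^m\sum_{t<T}\mathbb E^\pi\big[\mathbb I(S_t=u,A_t=a)\,\chi(z-C_t)\big],
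$$
and set $x_z\doteq0$ at terminal states. Let $\sigma_z(a\mid u)\doteq x_z(u,a)/x_z(u)$, with an arbitrary choice if $x_z(u)=0$. Let $F_z(u,y)\doteq x_z(u)\chi(y-z)$, and let $P_z$ be the transition operator of $\sigma_z$ on pairs $(u,y)$.

As in Steps 1 and 2 of Lemma 6, at nonterminal states we have $x_z\ge\kappa\,x_zP$, and so
$$
N_z\doteq F_z-(1-\delta)P_zF_z\ge0 .
$$
Put $B\doteq\sum_zP_zF_z$ and $I(u,y)\doteq\mathbb I(u=s_0)\varphi(y)$. By Equation 8 and the computation in Step 3, $\sum_zN_z=I+\delta B$ at nonterminal states. At terminal states, $B$ is the density of $(S_T^\pi,\xi'+C_T^\pi)$, with $\xi'\sim\varphi$ independent.

The selector draws $\xi\sim\varphi$. On waking, it picks $\sigma_z$ with probability proportional to $N_z(S_t,\xi+C_t)$. Both $F$ and the agent's occupancy densities solve Equation 4 with $p=0$ on the nonterminal states. The linear part of that equation is nilpotent, because all trajectories end within $T$ steps. So the two solutions agree, and $\xi+C_T$ has the law of $\xi'+C^\pi_T$. The laws of $C_T$ and $C_T^\pi$ are thus within $2\mathbb E\|\xi\|_1=O(md)$.

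It remains to truncate the library to $\|z\|_\infty\le2T$, which leaves at most $(5T/d)^m$ policies. The expected number of draws of $\sigma_z$ before termination is the mass of $N_z$ on nonterminal states. This is at most $\delta$ times the mass of $F_z$, plus the mass of $P_zF_z$ on terminal states. It is therefore at most
$$
d^m\,\mathbb E^\pi\Big[\delta\sum_{t<T}\chi(z-C_t)+\chi(z-C_{\mathrm{last}})\Big],
$$
where $C_{\mathrm{last}}$ is the stock at the last nonterminal time.

For $\|c\|_\infty\le T$, Lemma 7(3) and Equation 8, applied coordinatewise, give
$$
d^m\sum_{\|z\|_\infty>2T}\chi(z-c)=O(md^3/T^3).
$$
So a discarded policy is drawn with probability $O(md^2/T^2)$. Playing $\sigma_0$ in its place changes $C_T$ by at most $2T$ on that event. This adds $O(md^2/T)=O(md)$ to the error. ∎

## Appendix D. Proof of Theorem 4

*Part 1.* The MDP has $N$ phases as in Section 3.2, and phase $i$ acts on coordinate $i$ modulo $m$. The state records the time. A fair sign $\epsilon_i$ is drawn on the first transition of phase $i$, is paid $\ell$ times, and is then removed from the state. The agent then chooses $\ell$ rewards in $\{-1,1\}$.

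After phase $i$, the episode ends with probability $1/(N-i+1)$. The number of phases played is thus uniform on $\{1,\dots,N\}$. Playing $-\epsilon_i$ in each phase gives $C_T=0$.

Fix an omniscient agent with at most $T/d=N/16$ expected switches. Let $\mathbb E_N$ denote expectation given that all $N$ phases are played. Given that $n$ phases are played, the first $i\le n$ phases have a law that does not depend on $n$. Each of the first $N/2$ phases is reached with probability at least $\frac12$. So, under $\mathbb E_N$, the expected number of these phases containing a switch is at most $N/8$.

Let $\Delta_i$ be the change of the active coordinate during phase $i$. The policy in force at the start of the phase prescribes actions for its second half, with some sum $a_i$. This sum is independent of $\epsilon_i$. Hence $|\ell\epsilon_i+a_i|\ge\ell$ with probability at least $\frac12$. Without a switch we have $\Delta_i=\ell\epsilon_i+a_i$, so
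$$
\sum_{i\le N/2}\mathbb E_N|\Delta_i|\ge\ell\,(N/4-N/8)=\ell N/8 .
$$

Let $v_i$ be the value of the active coordinate after phase $i$, with $v_i\doteq0$ for $i\le0$. Then $\Delta_i=v_i-v_{i-m}$, and the stock after phase $n$ has norm $\sum_{i=n-m+1}^n|v_i|$. Since $N\ge2m$,
$$
\mathbb E\|C_T\|_1=\frac1N\sum_{n=1}^N\sum_{i=n-m+1}^n\mathbb E_N|v_i|
\ge\frac mN\sum_{i\le N/2}\mathbb E_N|v_i|
\ge\frac m{2N}\sum_{i\le N/2}\mathbb E_N|\Delta_i|\ge\frac{m\ell}{16}=\frac{md}{512}.
$$

*Part 2.* Let $n\doteq2M$. The environment draws $i$ uniformly from $\{1,\dots,n\}$ and pays a total of $i\ell$ over $n\ell$ steps. It then enters a common state $u$ with $n$ actions. Action $j$ pays a total of $-j\ell$ over the remaining $n\ell$ steps.

Choosing $j=i$ gives $C_T=0$. An agent restricted to $M$ policies chooses $j=i$ with probability at most $\frac1n\sum_i\sum_\sigma\sigma(i\mid u)=\frac12$. Hence $\mathbb E|C_T|\ge\ell/2=T/(8M)$. ∎

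## Appendix E. Proof of Proposition 5

If $|V-V'|\le M\gamma^t$, then $|\mathcal BV-\mathcal BV'|\le M\gamma^t\,\mathbb E\gamma^D$, and $\mathbb E\gamma^D=\gamma/(\gamma+d(1-\gamma))$. Also $|\mathcal Bf-f|\le L\gamma^t/(1-\gamma)$. So $\mathcal B$ is a contraction on a complete space and has a fixed point $V$.

For any selector, the values of $V$ at successive wakings form a bounded supermartingale that converges to $f(c_0+G)$. For the greedy selector they form a martingale. The greedy selector therefore does at least as well as every random-clock agent, and Theorem 1 gives the bound. ∎

## Appendix F. Summary of Guarantees

| Access to the stock | Policies between switches | Error | Reference |
|---|---|---|---|
| Random times, rate $1/d$ | Deterministic stationary | At most $50md$, at all times | Theorem 1 |
| Random times, rate $1/d$ | $(5T/d)^m$ randomized stationary | $O(md)$, at horizon $T$ | Theorem 2 |
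| Every $d$ steps, $d$ steps late | Deterministic Markov | $O(m^2d)$, at all times | Theorem 3 |
| Unrestricted, with switch rate $1/d$ | Deterministic Markov | $\Omega(md)$ in the worst case, for $d\ge32$ | Theorem 4 |
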